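\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
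\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{An Elementary Asymptotic Analysis of the RLS-based Precoder with Limited PAPR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit laws obtained by Ma \emph{et al.} for the regularized least squares (RLS) precoder with limited peak-to-average power ratio (PAPR). They describe the empirical distribution of the precoded vector and that of the distortion--symbol pairs. The hypotheses are the original ones: a real i.i.d.\ Gaussian channel, binary symbols, proportionally many users and antennas, and either positive regularization or a user-to-antenna ratio above one. We freeze the output of one antenna and observe that the residual of the remaining problem is rotationally symmetric about its target. This gives the law of that antenna's output, and two inner products then determine the parameters of the law. No Gaussian comparison theorem, state evolution or concentration inequality is needed. The only result borrowed from random matrix theory is the limit of the smallest Wishart eigenvalue, used in the unregularized case. The original theorem also calls its parameter condition necessary for a scalar max-min problem to have a unique saddle point. That clause is false, and we give the exact criterion.
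\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a massive multiple-input multiple-output (MIMO) downlink, the cost of the power amplifiers makes it desirable to bound the signal sent by each antenna. One way to do so is to choose the transmitted vector by regularized least squares (RLS) over a box, which limits the peak-to-average power ratio (PAPR). Such a precoder has no closed form. Its large-system behavior was predicted by the replica method \cite{lse}, and Ma \emph{et al.} \cite{ma} proved that its entries are asymptotically distributed as a clipped Gaussian variable. They also found the joint limit law of the distortion and the symbols. The performance formulas of \cite{ma} rest on these two theorems.

\subsection{Contributions and related works}
\noindent{\bf A direct proof of the limit laws.}
We prove both limit laws under the hypotheses of \cite{ma}, recalled in Section~\ref{sec:model}. The argument has two steps.

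First, we freeze the output of one antenna at a value $t$ and optimize over the others. The channel of the frozen antenna now belongs to the target vector, and the rest of the channel matrix is independent of it. The residual is therefore a multiple of the target plus an orthogonal part with uniformly random direction. This gives the law of the slope of the cost at $t$. Since the slope is monotone in $t$, it also gives the law of the optimal output.

Second, we take the inner products of the noiseless received vector with the symbols and with the residual. Both are sums over exchangeable antennas, so the first step evaluates them. The two resulting equations are the stationarity conditions of the scalar max-min problem of \cite{ma}.

The existence of a saddle point comes out of this argument, and the law of the distortion follows from the same rotational symmetry. One clause of \cite[Theorem~1]{ma}, the ``only if'' in part (i), is false. Proposition~\ref{prop:converse} corrects it.

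\noindent{\bf Existing proofs.}
The proof in \cite{ma} uses the Convex Gaussian Min-max Theorem (CGMT) \cite{cgmt}, which rests on Gordon's comparison inequality, together with ideas from \cite{miolane}. It requires two auxiliary problems, uniform convergence of their scalar reductions, and a local strong convexity analysis. For positive regularization, Wu \emph{et al.} \cite[Lemma~3]{wu} outline another derivation by approximate message passing. That route requires the state evolution theorem \cite{bm} and a proof that the iterates approach the minimizer. The proof below uses none of these ingredients.

\noindent{\bf Leave-one-out and symmetry arguments.}
Our proof is a leave-one-out, or cavity, argument; see \cite{elkaroui} for this method in regression. The closest work is the analysis of the box-relaxation decoder by Hu and Lu \cite{hulu}, who also minimize over all coordinates but one. They show that the resulting scalar cost concentrates, use the Gaussian noise in their model to show that it is nearly quadratic, and invoke the CGMT to identify its coefficient. They obtain quantitative estimates, which we do not seek.

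Several other ingredients are borrowed. A coordinate is frozen in \cite[Appendix~B.6]{cmw} to construct exact tests. Lemma~\ref{lem:rotation} is the counterpart, for residuals, of a known representation of estimators \cite{elkaroui}, \cite[Lemma~2.1]{zsc}. Invariance of penalized least squares under rotations of the observations is used by Bellec \cite[Section~9]{bellec1}, \cite[Section~2]{bellec2}. Deducing the law of a root from the pointwise laws of a monotone function is classical \cite{huber}, and we accommodate the box through Minty's parametrization \cite{minty}. Our contribution is to apply the symmetry to the frozen problem and to close the equations from that one computation.

\subsection{Paper Organization}
Section~\ref{sec:model} describes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} concludes. Section~\ref{sec:proofs} derives the theorems from four lemmas, which are proved in Sections~\ref{sec:scalar} and~\ref{sec:lemmas}. Section~\ref{sec:cited} records two standard results.

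\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, and $(x)_+=\max(x,0)$. The symbols $\toP$, $\Rightarrow$ and $\eqd$ stand for convergence in probability, convergence in law and equality in law. A sequence is $O_P(1)$ if it is tight and $o_P(1)$ if it tends to zero in probability. The point mass at $x$ is $\boldsymbol{\delta}_x$, and $W_k$ is the Wasserstein distance of order $k\ge1$. We call $f$ pseudo-Lipschitz of order $k$ when, for some constant $C$ and all $\bx,\by$,
\[
|f(\bx)-f(\by)|\le C(1+\|\bx\|^{k-1}+\|\by\|^{k-1})\|\bx-\by\|.
\]
The letter $G$ denotes a standard normal variable.

\section{System model and problem formulation}
\label{sec:model}
A base station with $n$ antennas sends symbols $\bs\in\{\pm1\}^m$ to $m$ users through a channel $\bH\in\R^{m\times n}$. Fix a peak power $P>0$, a power control factor $\rho>0$ and a regularization parameter $\lambda\ge0$. Let $\X=[-\sqrt P,\sqrt P]$, and let $\clip(w)$ be the point of $\X$ nearest to $w\in\R$. The precoded vector and the distortion are
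\begin{equation}
\hat\bx=\arg\min_{\bx\in\X^n}\ \|\bH\bx-\sqrt\rho\,\bs\|^2+\lambda\|\bx\|^2,
\qquad
\hat\be=\bH\hat\bx-\sqrt\rho\,\bs.
\label{eq:precoder}
\end{equation}

\begin{assumption}\label{as:size}
As $n\to\infty$, $m/n\to\delta\in(0,\infty)$.
\end{assumption}
\begin{assumption}\label{as:law}
The entries of $\bH$ are i.i.d.\ $\N(0,1/n)$. The vector $\bs$ is uniform on $\{\pm1\}^m$ and independent of $\bH$.
\end{assumption}
\begin{assumption}\label{as:reg}
Either $\lambda>0$, or $\lambda=0$ and $\delta>1$.
\end{assumption}

We take $n$ large enough that $m,n\ge2$, and that $m>n$ if $\lambda=0$. Then $\bM:=\bH^\top\bH+\lambda\bI_n$ is almost surely positive definite, so $\hat\bx$ is unique.

\section{Main results}
\label{sec:main}
\subsection{Limit laws of the precoded vector and the distortion}
For $\beta,\tau>0$, put $\alpha=1/\tau+2\lambda/\beta$ and
\begin{equation}
\D(\beta,\tau)=\frac{\tau\beta\delta}{2}+\frac{\rho\beta}{2\tau}-\frac{\beta^2}{4}+\beta\psi(\alpha),
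\qquad
\psi(\alpha)=\frac1\alpha\left(\E\big[(G-\sqrt P\alpha)_+^2\big]-\frac12\right).
\label{eq:D}
\end{equation}
On the boundary, set $\D(0,\tau)=0$ for $\tau\ge0$ and $\D(\beta,0)=+\infty$ for $\beta>0$. The scalar problem of \cite{ma} is
\[
\overline\phi=\max_{\beta\ge0}\min_{\tau\ge0}\D(\beta,\tau).
\]
A saddle point is a pair $(\beta^\star,\tau^\star)\in[0,\infty)^2$ such that $\D(\beta,\tau^\star)\le\D(\beta^\star,\tau^\star)\le\D(\beta^\star,\tau)$ for all $\beta,\tau\ge0$. When $\lambda=0$ and $\tau>0$,
\begin{equation}
\D(\beta,\tau)=\beta L(\tau)-\frac{\beta^2}{4},
\qquad
L(\tau):=\frac{\tau\delta}{2}+\frac{\rho}{2\tau}+\psi(1/\tau).
\label{eq:L}
\end{equation}

\begin{theorem}[Law of the precoded vector]\label{th:x}
Under Assumptions~\ref{as:size}--\ref{as:reg}, the following hold.
\begin{enumerate}
\item[(i)] $\D$ has exactly one saddle point $(\beta^\star,\tau^\star)$, and $\beta^\star,\tau^\star>0$.
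\item[(ii)] If $\lambda=0$ and $\delta>1$, then
\[
\tau^\star=\arg\min_{\tau>0}\,(L(\tau))_+^2,\qquad
\beta^\star=2(L(\tau^\star))_+,\qquad
\overline\phi=(L(\tau^\star))_+^2.
\]
\item[(iii)] Let $\alpha^\star=1/\tau^\star+2\lambda/\beta^\star$ and $\theta(\gamma)=\clip(\gamma/\alpha^\star)$. For every $k\ge1$ and every pseudo-Lipschitz $f:\R\to\R$ of order $k$,
\[
\frac1n\sum_{i=1}^nf(\hat x_i)\toP\E[f(\theta(G))].
\]
The $W_k$ distance between $\frac1n\sum_i\boldsymbol{\delta}_{\hat x_i}$ and the law of $\theta(G)$ tends to zero in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofx}.
\end{proof}

\begin{theorem}[Law of the distortion]\label{th:e}
Let Assumptions~\ref{as:size}--\ref{as:reg} hold. Let $S$ be uniform on $\{\pm1\}$ and independent of $G$, and put
\[
E^\star=\frac{\beta^\star}{2\tau^\star\delta}\left(\sqrt{\delta(\tau^\star)^2-\rho}\;G-\sqrt\rho\,S\right).
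\]
For every pseudo-Lipschitz $f:\R^2\to\R$ of order $2$,
\[
\frac1m\sum_{j=1}^mf(\hat e_j,s_j)\toP\E[f(E^\star,S)].
\]
The $W_2$ distance between $\frac1m\sum_j\boldsymbol{\delta}_{(\hat e_j,s_j)}$ and the law of $(E^\star,S)$ tends to zero in probability.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofe}.
\end{proof}

\subsection{The condition for a unique saddle point}
Part (i) of \cite[Theorem~1]{ma} also asserts that a unique saddle point exists \emph{only} under Assumption~\ref{as:reg}. The exception $\lambda=0$, $\delta=1$ was noted in \cite{ma2}. There are exceptions for every $\delta<1$ as well.

\begin{proposition}[Exact criterion for $\lambda=0$]\label{prop:converse}
Let $\lambda=0$ and $\delta>0$. Then $L$ has a unique minimizer $\tau_0>0$. The function $\D$ has exactly one saddle point if and only if $L(\tau_0)\ge0$, and that point is then $(2L(\tau_0),\tau_0)$. Moreover, $L(\tau_0)>0$ whenever $\delta\ge1$ or $\rho\delta>2P/\pi$.
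\end{proposition}
\begin{proof}
See Section~\ref{sec:scalar}.
\end{proof}

For instance, $\lambda=0$, $\delta=1/2$, $\rho=2$, $P=1$ gives a unique saddle point. The correction does not affect the limit laws, which \cite{ma} also states under Assumption~\ref{as:reg}.

\section{Conclusion}
\label{sec:conclusion}
Under Assumptions~\ref{as:size}--\ref{as:reg}, the limit laws of the limited PAPR precoder follow from convexity and two symmetries of the channel. Invariance under rotations of the user space gives the form of the laws. Invariance under permutations of the antennas gives the equations for their parameters. The proof is by compactness and provides no rate of convergence.

\section{Proof of main results}
\label{sec:proofs}
\subsection{The scalar equations}
A saddle point will be recognized by means of two equations.

\begin{lemma}[Stationarity]\label{lem:scalar}
Let $\beta,\tau>0$, $\alpha=1/\tau+2\lambda/\beta$ and $X=\clip(G/\alpha)$. If
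\begin{equation}
\E[X^2]=\delta\tau^2-\rho
\qquad\text{and}\qquad
\E[GX]=\delta\tau-\frac\beta2,
\label{eq:stationary}
\end{equation}
then $(\beta,\tau)$ is a saddle point of $\D$, and there is no other.
\end{lemma}
\begin{proof}
See Section~\ref{sec:scalar}.
\end{proof}

\subsection{The residual and a single antenna}
Assumptions~\ref{as:size}--\ref{as:reg} are in force for the rest of this section and in Section~\ref{sec:lemmas}. Write $\bb=\sqrt\rho\,\bs$, so that $\|\bb\|^2=\rho m$, and let $\hat\br=\bb-\bH\hat\bx=-\hat\be$ be the residual. Fix a Lipschitz function $f:\X\to\R$. We follow the three scalars $T_n=(\kappa_n,\nu_n,F_n)$ given by
\begin{equation}
\kappa_n=\frac{\bb^\top\hat\br}{\|\bb\|^2},\qquad
\nu_n=\frac{\|\hat\br-\kappa_n\bb\|}{\sqrt n},\qquad
F_n=\frac1n\sum_{i=1}^nf(\hat x_i).
\label{eq:T}
\end{equation}
Comparing $\hat\bx$ with $\mathbf 0$ in \eqref{eq:precoder} gives $\|\hat\br\|\le\|\bb\|$. Hence $T_n$ is bounded by a deterministic constant.

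\begin{lemma}[Rotational symmetry]\label{lem:rotation}
Let $\bA\in\R^{m\times p}$, $p\le n$, have i.i.d.\ $\N(0,1/n)$ entries, and fix $\by\in\R^m\setminus\{\mathbf 0\}$. Let $\bz$ minimize $\|\by-\bA\bz\|^2+\lambda\|\bz\|^2$ over $\X^p$, and write $\by-\bA\bz=\kappa\by+\bu$ with $\bu\perp\by$. Let $\bg\sim\N(\mathbf 0,\bI_m)$ be independent of $\bA$, and let $\bg_\perp$ be its projection onto $\by^\perp$. Then
\[
(\bz,\kappa,\bu)\eqd\left(\bz,\kappa,\|\bu\|\frac{\bg_\perp}{\|\bg_\perp\|}\right).
\]
\end{lemma}
\begin{proof}
See Section~\ref{sec:rotation}.
\end{proof}

Let $\bc_1,\dots,\bc_n$ be the columns of $\bH$, and write $\bH=[\bc\ \ \bA]$ with $\bc=\bc_1$. For $t\in\X$, let $\bx(t)$ solve \eqref{eq:precoder} under the additional constraint $x_1=t$. Put
\[
\br(t)=\bb-\bH\bx(t),\qquad V_n(t)=\bc^\top\br(t)-\lambda t,\qquad B_n=\bc^\top\bb.
\]
Thus $-2V_n(t)$ is the partial derivative of the cost with respect to $x_1$ at $\bx(t)$. Note that $\bx(\hat x_1)=\hat\bx$.

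\begin{lemma}[Freezing one antenna]\label{lem:freeze}
Almost surely, $V_n$ is strictly decreasing on $\X$. For each $t\in\X$,
\[
\|\br(t)-\hat\br\|^2\le4P(\|\bc\|^2+\lambda)
\qquad\text{and}\qquad
\|\bx(t)-\hat\bx\|=O_P(1).
\]
\end{lemma}
\begin{proof}
See Section~\ref{sec:freeze}.
\end{proof}

These two lemmas give the law of one antenna in terms of a limit of $T_n$. We allow this limit to be random, so no concentration has to be proved in advance.

\begin{lemma}[Law of one antenna]\label{lem:one}
Suppose that $T_n\Rightarrow T=(\kappa,\nu,F)$ along a subsequence. Then $\kappa\ge0$ and $\lambda+\delta\kappa>0$ almost surely. Let $B\sim\N(0,\rho\delta)$, $Z\sim\N(0,1)$ and $T$ be independent, and put
\[
U=\kappa B+\nu Z,\qquad X=\clip\left(\frac{U}{\lambda+\delta\kappa}\right).
\]
Along the same subsequence,
\begin{equation}
\big(T_n,\ B_n,\ \hat x_1,\ \bc^\top\hat\br\big)\Rightarrow\big(T,\ B,\ X,\ U-\delta\kappa X\big).
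\label{eq:one}
\end{equation}
The left-hand side is bounded in $L^2$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:one}.
\end{proof}

\subsection{Proof of Theorem \ref{th:x}}
\label{sec:proofx}
Since $T_n$ is bounded, it has subsequential limits in law. Let $T=(\kappa,\nu,F)$ be any of them, and use the notation of Lemma~\ref{lem:one}.

\noindent{\bf Averaging over the antennas.}
Take the inner products of $\bb-\hat\br=\sum_i\hat x_i\bc_i$ with $\bb$ and with $\hat\br$. By \eqref{eq:T},
\begin{equation}
\frac{\rho m}{n}(1-\kappa_n)=\frac1n\sum_{i=1}^n\hat x_i\,\bc_i^\top\bb,
\qquad
\frac{\rho m}{n}(\kappa_n-\kappa_n^2)-\nu_n^2=\frac1n\sum_{i=1}^n\hat x_i\,\bc_i^\top\hat\br.
\label{eq:inner}
\end{equation}
Multiply these two identities, and the definition of $F_n$, by $\varphi(T_n)$ with $\varphi$ bounded and continuous, and take expectations. Permuting the columns of $\bH$ preserves its law, permutes the entries of $\hat\bx$, and leaves $\hat\br$ and $T_n$ unchanged. Each average over $i$ may therefore be replaced by its term $i=1$.

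These terms are bounded in $L^2$, so Lemma~\ref{lem:one} allows us to pass to the limit. Since $\varphi$ is arbitrary, we obtain almost surely
\begin{align}
F&=\E_T[f(X)],\label{eq:idF}\\
\rho\delta(1-\kappa)&=\E_T[XB],\label{eq:idB}\\
\rho\delta\kappa-q^2&=\E_T[XU]-\delta\kappa\,\E_T[X^2],\label{eq:idU}
\end{align}
where $\E_T$ is the expectation given $T$, and $q=\sqrt{\rho\delta\kappa^2+\nu^2}$.

\noindent{\bf Identifying the limit.}
Fix a value of $T$ for which these equations hold. If $\kappa=0$, then $X$ is independent of $B$, and \eqref{eq:idB} reads $\rho\delta=0$. Hence $\kappa>0$ and $q>0$.

The variable $G=U/q$ is standard normal, and $B-(\rho\delta\kappa/q)G$ is centered and independent of $G$. Since $X$ is a function of $G$, we have $\E_T[XB]=(\rho\delta\kappa/q)\,\E_T[GX]$. Equations \eqref{eq:idB} and \eqref{eq:idU} now give, in turn,
\[
\E_T[GX]=\frac q\kappa-q,
\qquad
\E_T[X^2]=\frac{q^2}{\delta\kappa^2}-\rho.
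\]
Set $\beta=2q$ and $\tau=q/(\delta\kappa)$. Then $\alpha=(\lambda+\delta\kappa)/q$, so $X=\clip(G/\alpha)$, and the last display is exactly \eqref{eq:stationary}. By Lemma~\ref{lem:scalar}, $(\beta,\tau)$ is the unique saddle point of $\D$. This proves (i).

Solving for $\kappa$ and $\nu$, and using \eqref{eq:idF}, we see that every subsequential limit $T$ is the same constant. Consequently,
\begin{equation}
\kappa_n\toP\kappa^\star:=\frac{\beta^\star}{2\tau^\star\delta},\qquad
\nu_n\toP\kappa^\star\sqrt\delta\sqrt{\delta(\tau^\star)^2-\rho},\qquad
F_n\toP\E[f(\theta(G))].
\label{eq:limits}
\end{equation}
A pseudo-Lipschitz function is Lipschitz on $\X$, so the first claim of (iii) follows. In particular, every subsequence has a further subsequence along which all moments of $\frac1n\sum_i\boldsymbol{\delta}_{\hat x_i}$ converge almost surely to those of $\theta(G)$. On the compact set $\X$, this implies weak convergence, and hence convergence in $W_k$ by Lemma~\ref{lem:wasserstein}. This proves (iii).

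Finally, let $\lambda=0$ and $\delta>1$. Proposition~\ref{prop:converse} gives $L>0$ and $(\beta^\star,\tau^\star)=(2L(\tau_0),\tau_0)$. Thus $\overline\phi=\D(\beta^\star,\tau^\star)=L(\tau_0)^2$, which proves (ii).\qed

\subsection{Proof of Theorem \ref{th:e}}
\label{sec:proofe}
Let $\bg\sim\N(\mathbf 0,\bI_m)$ be independent of $(\bH,\bs)$. Apply Lemma~\ref{lem:rotation} to $\bH$ and $\bb$, conditionally on $\bs$, with $-\bg$ in place of $\bg$. This gives $(\hat\be,\bs)\eqd(\tilde\be,\bs)$, where
\[
\tilde\be=\frac{\sqrt n\,\nu_n}{\|\bg_\perp\|}\,\bg_\perp-\kappa_n\sqrt\rho\,\bs.
\]
We have $\|\bg-\bg_\perp\|=O_P(1)$ and $\|\bg_\perp\|^2/n\toP\delta$. Therefore \eqref{eq:limits} yields
\[
\frac1m\|\tilde\be-\be^\star\|^2\toP0,
\qquad
\be^\star:=\kappa^\star\left(\sqrt{\delta(\tau^\star)^2-\rho}\;\bg-\sqrt\rho\,\bs\right).
\]
The quantity $\frac1m\|\tilde\be-\be^\star\|^2$ bounds the squared $W_2$ distance between the empirical laws of the pairs $(\tilde e_j,s_j)$ and of the pairs $(e_j^\star,s_j)$. The latter pairs are i.i.d.\ copies of $(E^\star,S)$. By the law of large numbers and Lemma~\ref{lem:wasserstein}, their empirical law converges in $W_2$, in probability, to the law of $(E^\star,S)$. The triangle inequality gives the $W_2$ claim. The claim for $f$ follows from Lemma~\ref{lem:wasserstein}, since $f$ is continuous with at most quadratic growth.\qed

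\section{Proof of Lemma \ref{lem:scalar} and Proposition \ref{prop:converse}}
\label{sec:scalar}
\subsection{Proof of Lemma \ref{lem:scalar}}
Over $t\in\X$, the function $\alpha t^2/2-Gt$ is minimized at $X_\alpha=\clip(G/\alpha)$, with value $[(|G|-\sqrt P\alpha)_+^2-G^2]/(2\alpha)$. Hence
\begin{equation}
\psi(\alpha)=\E\min_{t\in\X}\left(\frac{\alpha t^2}{2}-Gt\right),
\qquad
\beta\psi(\alpha)=\E\min_{t\in\X}\left(\frac{\beta t^2}{2\tau}+\lambda t^2-\beta Gt\right).
\label{eq:psi}
\end{equation}
The last bracket is affine in $\beta$ and jointly convex in $(t,\tau)$. Its minimum over $t$ is thus concave in $\beta$ and convex in $\tau$. Because of the terms $-\beta^2/4$ and $\rho\beta/(2\tau)$, the function $\D$ is strictly concave in $\beta$ for $\tau>0$, and strictly convex in $\tau$ for $\beta>0$.

Using each of $X_\alpha$ and $X_{\alpha'}$ as a competitor for the other gives
\[
\tfrac12(\alpha'-\alpha)\E[X_{\alpha'}^2]\le\psi(\alpha')-\psi(\alpha)\le\tfrac12(\alpha'-\alpha)\E[X_\alpha^2].
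\]
So $\psi'(\alpha)=\E[X_\alpha^2]/2$. With $X=X_\alpha$, the chain rule gives
\[
\frac{\partial\D}{\partial\tau}=\frac\beta2\left(\delta-\frac{\rho+\E[X^2]}{\tau^2}\right),
\qquad
\frac{\partial\D}{\partial\beta}=\frac{\delta\tau}{2}+\frac{\rho+\E[X^2]}{2\tau}-\frac\beta2-\E[GX].
\]
Both derivatives vanish under \eqref{eq:stationary}, so $(\beta,\tau)$ is a saddle point. If $(\beta',\tau')$ is also one, then
\[
\D(\beta,\tau)\le\D(\beta,\tau')\le\D(\beta',\tau')\le\D(\beta',\tau)\le\D(\beta,\tau).
\]
All these are equalities. Strict convexity of $\D(\beta,\cdot)$ and strict concavity of $\D(\cdot,\tau)$ force $\tau'=\tau$ and $\beta'=\beta$.\qed

\subsection{Proof of Proposition \ref{prop:converse}}
By \eqref{eq:psi}, $L$ is strictly convex, and
\[
\psi(1/\tau)\ge-\frac\tau2,\qquad \psi(1/\tau)\ge-\sqrt P\,\E|G|=-\sqrt{2P/\pi}.
\]
The second bound shows that $L$ tends to $\infty$ at $0$ and at $\infty$, so $\tau_0$ exists and is unique. It also gives $L\ge\sqrt{\rho\delta}-\sqrt{2P/\pi}$. The first bound gives $L>0$ when $\delta\ge1$.

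No saddle point has $\tau=0$, since $\D(1,0)=\infty$ while $\D(\beta,1)$ is finite for all $\beta$. By \eqref{eq:L}, a pair with $\tau>0$ is a saddle point exactly when $\beta=2(L(\tau))_+$ and either $\beta=0$ or $\tau=\tau_0$. If $L(\tau_0)\ge0$, the only such pair is $(2L(\tau_0),\tau_0)$. If $L(\tau_0)<0$, every $(0,\tau)$ with $\tau$ near $\tau_0$ qualifies.\qed

\section{Proof of Lemmas \ref{lem:rotation}, \ref{lem:freeze} and \ref{lem:one}}
\label{sec:lemmas}
\subsection{Proof of Lemma \ref{lem:rotation}}
\label{sec:rotation}
Let $\bO$ be uniformly distributed on the group of orthogonal matrices that fix $\by$, independently of $\bA$. Then $\bO\bA\eqd\bA$, and $\by-\bO\bA\bz'=\bO(\by-\bA\bz')$ for every $\bz'$. Replacing $\bA$ by $\bO\bA$ therefore preserves the cost function, $\bz$ and $\kappa$, and turns $\bu$ into $\bO\bu$. Given $\bA$, the vector $\bO\bu$ is uniform on the sphere of radius $\|\bu\|$ in $\by^\perp$. So is $\|\bu\|\bg_\perp/\|\bg_\perp\|$.\qed

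\subsection{Proof of Lemma \ref{lem:freeze}}
\label{sec:freeze}
The gradient of the cost is $-2\bv(\bx)$, where $\bv(\bx)=\bH^\top\bb-\bM\bx$. In particular, $V_n(t)=v_1(\bx(t))$. The first-order optimality condition in coordinate $i$ is
\begin{equation}
v_i(\bx)\,(z-x_i)\le0\qquad\text{for all }z\in\X.
\label{eq:kkt}
\end{equation}
It holds at $\hat\bx$ for all $i$, and at $\bx(t)$ for $i\ge2$.

Let $t\ne t'$ and $\bd=\bx(t)-\bx(t')$. For $i\ge2$, \eqref{eq:kkt} gives $v_i(\bx(t'))d_i\le0\le v_i(\bx(t))d_i$, so $d_i(\bM\bd)_i\le0$. Hence
\[
0<\bd^\top\bM\bd\le d_1(\bM\bd)_1=-(t-t')\big(V_n(t)-V_n(t')\big),
\]
and $V_n$ is strictly decreasing. The Cauchy--Schwarz inequality $(\bM\bd)_1^2\le M_{11}\,\bd^\top\bM\bd$ then gives
\[
\|\bH\bd\|^2\le\bd^\top\bM\bd\le M_{11}d_1^2\le4P(\|\bc\|^2+\lambda).
\]
This holds for all $t,t'$ simultaneously, and $t'=\hat x_1$ gives the bound on the residuals. Finally, $\|\bc\|^2\toP\delta$ and $1/\lambda_{\min}(\bM)=O_P(1)$. The latter is immediate for $\lambda>0$ and follows from Lemma~\ref{lem:wishart} for $\lambda=0$. Thus $\|\bd\|=O_P(1)$.\qed

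\subsection{Proof of Lemma \ref{lem:one}}
\label{sec:one}
\noindent{\bf Preliminary bounds.}
Summing \eqref{eq:kkt} over $i$, with $\bx=\hat\bx$ and $z=0$, gives $\hat\br^\top\bH\hat\bx\ge\lambda\|\hat\bx\|^2\ge0$. Since $\bb=\hat\br+\bH\hat\bx$, it follows that $\kappa_n\ge\|\hat\br\|^2/\|\bb\|^2\ge0$.

If $\lambda=0$, the range of $\bH$ is a uniformly random $n$-dimensional subspace of $\R^m$, independent of $\bb$. With $g_j$ i.i.d.\ standard normal,
\[
\kappa_n\ge\frac{\operatorname{dist}(\bb,\operatorname{range}\bH)^2}{\|\bb\|^2}
\eqd\frac{g_{n+1}^2+\dots+g_m^2}{g_1^2+\dots+g_m^2}\toP1-\frac1\delta>0.
\]
In both cases, $\kappa\ge0$ and $\lambda+\delta\kappa>0$ almost surely.

The vectors $\bb$ and $\br(0)$ are independent of $\bc$ and have norm at most $\sqrt{\rho m}$. So $B_n$ and $\bc^\top\br(0)$ have second moments at most $\rho m/n$. By Lemma~\ref{lem:freeze}, $|\bc^\top(\hat\br-\br(0))|^2\le4P\|\bc\|^2(\|\bc\|^2+\lambda)$, whose expectation is bounded. This proves the $L^2$ bound.

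\noindent{\bf The law of $V_n(t)$ for fixed $t\in\X$.}
The last $n-1$ entries of $\bx(t)$ solve the problem of Lemma~\ref{lem:rotation} with matrix $\bA$ and target $\by=\bb-t\bc$. Define $T_n(t)=(\kappa_n(t),\nu_n(t),F_n(t))$ as in \eqref{eq:T}, with $(\by,\br(t),\bx(t))$ in place of $(\bb,\hat\br,\hat\bx)$. By Lemma~\ref{lem:freeze}, each of these three vectors changes by $O_P(1)$ in norm. Since $\|\hat\br\|\le\|\bb\|=\sqrt{\rho m}$ and $f$ is Lipschitz,
\begin{equation}
T_n(t)=T_n+o_P(1)=T_n(0)+o_P(1).
\label{eq:stable}
\end{equation}
Writing $\br(t)=\kappa_n(t)\by+\bu$ with $\bu\perp\by$, we have the exact identity
\begin{equation}
V_n(t)=\kappa_n(t)\big(B_n-t\|\bc\|^2\big)+\bc^\top\bu-\lambda t.
\label{eq:exact}
\end{equation}
Let $\bg\sim\N(\mathbf 0,\bI_m)$ be independent of $(\bH,\bs)$, and let $\bg_\perp,\bc_\perp$ be the projections of $\bg,\bc$ onto $\by^\perp$. The vectors $\by$, $\bg_\perp$ and $\bc_\perp$ are almost surely nonzero. Apply Lemma~\ref{lem:rotation} conditionally on $(\bc,\bs)$. It shows that the law of $(T_n(t),B_n,V_n(t))$ is unchanged if, in \eqref{eq:exact}, we replace $\bc^\top\bu$ by
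\[
\|\bu\|\frac{\bc^\top\bg_\perp}{\|\bg_\perp\|}
=\nu_n(t)\,\frac{\sqrt n\,\|\bc_\perp\|}{\|\bg_\perp\|}\,Z_n,
\qquad
Z_n:=\frac{\bc_\perp^\top\bg}{\|\bc_\perp\|}.
\]
The middle factor tends to $1$ in probability. Indeed, $\|\bg_\perp\|^2/n\toP\delta$, and $\|\bc_\perp\|^2=\|\bc\|^2-(\bc^\top\by)^2/\|\by\|^2\toP\delta$ because $\bc^\top\by=B_n-t\|\bc\|^2=O_P(1)$.

Given $(\bH,\bs)$, the variable $Z_n$ is $\N(0,1)$. Given $(\bA,\bs)$, which determines $T_n(0)$, the variable $B_n$ is $\N(0,\rho m/n)$. Hence $T_n(0)$, $B_n$ and $Z_n$ are independent, and they converge jointly in law to $(T,B,Z)$. From \eqref{eq:stable}, \eqref{eq:exact} and Slutsky's lemma,
\begin{equation}
\big(T_n,B_n,V_n(t)\big)\Rightarrow\big(T,B,V(t)\big),
\qquad
V(t):=U-(\lambda+\delta\kappa)t.
\label{eq:pointwise}
\end{equation}

\noindent{\bf From a fixed $t$ to the optimal one.}
Put $\omega_n=\hat x_1+V_n(\hat x_1)$ and $\omega=X+V(X)$. Condition \eqref{eq:kkt} for $i=1$ says that $\clip(\omega_n)=\hat x_1$. Likewise $\clip(\omega)=X$, since $V(X)(z-X)\le0$ for all $z\in\X$ by the definition of $X$. Thus $\omega_n$ and $\omega$ are roots of the respective functions
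\[
\Gamma_n(w)=w-\clip(w)-V_n(\clip(w)),
\qquad
\Gamma(w)=w-\clip(w)-V(\clip(w)).
\]
Both functions are strictly increasing on $\R$: they equal $-V_n$ and $-V$ on $\X$, and continue with slope one outside $\X$.

Fix $\ba\in\R^4$ and $w\in\R$ such that no coordinate of $(\ba,w)$ is an atom of the corresponding coordinate of $(T,B,\omega)$. In particular, $\Prob[\Gamma(w)=0]=\Prob[\omega=w]=0$. By \eqref{eq:pointwise} with $t=\clip(w)$ and the portmanteau theorem,
\begin{align*}
\Prob\big[(T_n,B_n)\le\ba,\ \omega_n\le w\big]
&=\Prob\big[(T_n,B_n)\le\ba,\ \Gamma_n(w)\ge0\big]\\
&\to\Prob\big[(T,B)\le\ba,\ \Gamma(w)\ge0\big]
=\Prob\big[(T,B)\le\ba,\ \omega\le w\big],
\end{align*}
where vector inequalities are coordinatewise. Only countably many values of each coordinate were excluded, so $(T_n,B_n,\omega_n)\Rightarrow(T,B,\omega)$.

Finally, $\hat x_1=\clip(\omega_n)$ and $\bc^\top\hat\br=\omega_n+(\lambda-1)\clip(\omega_n)$ are continuous functions of $\omega_n$. The same functions of $\omega$ equal $X$ and $V(X)+\lambda X=U-\delta\kappa X$. This proves \eqref{eq:one}.\qed

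\section{Two standard lemmas}
\label{sec:cited}
\begin{lemma}[Silverstein \cite{silverstein}]\label{lem:wishart}
If $\bH\in\R^{m\times n}$ has i.i.d.\ $\N(0,1/n)$ entries and $m/n\to\delta\in(1,\infty)$, then the smallest eigenvalue of $\bH^\top\bH$ converges in probability to $(\sqrt\delta-1)^2$.
\end{lemma}

\begin{lemma}[Definition 6.8 and Theorem 6.9 in \cite{villani}]\label{lem:wasserstein}
Let $\mu_n$ and $\mu$ be probability measures on $\R^d$ with finite moments of order $k\ge1$. The following are equivalent.
\begin{enumerate}
\item $W_k(\mu_n,\mu)\to0$.
\item $\mu_n\to\mu$ weakly and $\int\|\bx\|^k\,d\mu_n\to\int\|\bx\|^k\,d\mu$.
\item $\int f\,d\mu_n\to\int f\,d\mu$ for every continuous $f$ such that $f(\bx)/(1+\|\bx\|^k)$ is bounded.
\end{enumerate}
\end{lemma}

\end{document}
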